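# Output weights of two-layer perceptrons of unrestricted width: polynomial in the plane, exponential for CoRD regions in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cabrelli, Molter and Shonkwiler implement a convex recursive deletion (CoRD) region with $m$ hyperplanes by a two-layer perceptron whose output weights total $2^{O(m)}$. We determine the input dimensions in which this total can be made polynomial, when hidden threshold neurons with arbitrary real weights may be added freely.

In three dimensions it cannot. We give a nest of $4k$ polytopes, each with at most seven faces, for which integer output weights must total at least $3(2^k-1)$ in absolute value, whatever the hidden layer.

In the plane it always can, and not only for CoRD regions. Every two-layer perceptron whose $m$ hidden neurons have distinct lines has exactly the same decision region as one with $m^{O(1)}$ hidden neurons and output weights $\pm1$. The bound depends neither on the position of the lines nor on the original weights. The exponent we obtain is very large, and we show that it cannot be less than 2.

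## §1 Introduction

A *neuron* on $\mathbf R^n$ is given by a non-constant affine function $\lambda$. Its output is 1 where $\lambda\ge0$ and 0 elsewhere. A *two-layer perceptron*, or *net*, has hidden neurons with outputs $y_1,\dots,y_m$, output weights $v_1,\dots,v_m$, and a threshold $\eta$. It *implements* the region

$$S=\Big\{x:\sum_j v_jy_j(x)\ge\eta\Big\}.\tag{1.1}$$

We call the points of $S$ *Black* and the others *White*.

The size of the output weights has meaning only after a normalization. We always require

$$\Big|\sum_j v_jy_j(x)-\eta\Big|\ge\tfrac12\qquad\text{for all }x,\tag{1.2}$$

and we then call $\sum_j|v_j|$ the *total weight*. Any net can be brought to this form by lowering its threshold slightly and rescaling. A net with integer output weights needs only a half-integer threshold. A large total weight means that a small relative error in the output sum can change the decision. The coefficients of the hidden neurons are arbitrary real numbers throughout.

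### CoRD Regions

A nest of convex polytopes $C_1\supset C_2\supset\dots\supset C_p$, with $p$ even, defines the *CoRD region*

$$S=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\dots\cup(C_{p-1}\setminus C_p).\tag{1.3}$$

Shonkwiler [9] proved that every such region is implemented by a net. Cabrelli, Molter and Shonkwiler [4] gave an explicit net with one hidden neuron for each of the $m$ faces in the nest. Its total weight is $2^{O(m)}$. They also consider numerical stability, but with this hidden layer held fixed. We ask how much is gained if the hidden layer may be changed and enlarged.

The question of which polyhedral regions have a net at all is studied in [2], [5], [11]. For an arbitrary net with $m$ hidden neurons, the classical estimate for threshold gates gives total weight $2^{O(m\log m)}$; see [7]. On Boolean inputs, large output weights cannot in general be removed at polynomial cost [6]. By the discrepancy bound of [3], this is so even for decision lists of half-spaces, which define CoRD regions. In those lower bounds the dimension grows with $m$.

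We show that the dividing line falls between dimensions two and three.

* For every $n\ge3$ there are CoRD regions with $m$ faces that need total weight $2^{\Omega(m)}$ in nets of any width (§2). Thus the worst-case bound of [4] can be improved only in the base of the exponential.
* For $n=2$, every net whose $m$ hidden neurons have distinct lines can be replaced by one with $m^{O(1)}$ hidden neurons and output weights $\pm1$ (§3).

We know of no published result that gives either statement. Some of the tools are borrowed. Comparing opposite points around a multiple intersection, and passing inequalities along the hyperplanes, is the method behind the critical cycles of [2]. Writing a smooth function as an integral of neurons by Radon inversion is classical [8], as is sampling such an integral [1].

## §2 A CoRD Region of Exponential Weight

Off the hyperplanes of a net, twice the expression inside the absolute value in (1.2) equals

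$$f=c+\sum_H w_H\operatorname{sgn}\lambda_H.\tag{2.1}$$

Here $H=\{\lambda_H=0\}$ runs over the distinct hyperplanes of the net, and $\sum|w_H|$ is at most the total weight. We put $w_H=0$ for all other hyperplanes, and we define $f$ everywhere by taking $\operatorname{sgn}0=0$. For every point $P$,

$$f(P+v)+f(P-v)=2f(P)\qquad\text{for all sufficiently small }v.\tag{2.2}$$

Suppose the net implements $S$, even only up to a set of measure zero. Then, off its hyperplanes, $f\ge1$ in the interior of the Black set and $f\le-1$ in the interior of the White set.

### 2.1 *Construction of the nest*

We build the nest outward in rounds, keeping track of one *marked plane*. At the start the nest is empty and the marked plane is arbitrary.

In each round, first choose affine coordinates in which the existing nest lies in $(-1,1)^3$ and the marked plane is $x_3=0$. Then surround the nest by

$$
\begin{aligned}
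C_1&=[-1,3]\times[-1,4]\times[-1,1],& C_2&=C_1\cap\{x_2\le3\},\\
C_3&=C_1\cap\{x_2+|x_3|\le3\},& C_4&=C_1\cap\{x_1\le2,\ x_2\le1\},
\end{aligned}\tag{2.3}
$$

renumbering the old polytopes from $C_5$ on. The new marked plane is $x_2=3$.

Since four polytopes are added, the colors inside the old nest do not change. Let $S_k$ be the CoRD region obtained after $k$ rounds. Its nest has $4k$ polytopes, each with at most seven faces.

### 2.2 *The lower bound*

**Theorem 1.** *Every net that implements $S_k\subset\mathbf R^3$, even only up to a set of measure zero, has total weight at least $3(2^k-1)$.*

*Proof.* Consider one round, in its own coordinates. Let $w$ and $w^*$ be the coefficients of $\operatorname{sgn}x_3$ and $\operatorname{sgn}(x_2-3)$ in (2.1). It suffices to prove

$$w^*\ge2|w|+3.\tag{2.4}$$

Let $L$ be the line $x_1=2$, $x_3=0$, and let $P=(2,3,0)\in L$. Put

$$f_L(v)=\sum_{H\supset L}w_H\operatorname{sgn}\lambda_H(P+v).$$

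This function is odd and is unchanged by positive scaling of $v$. All but finitely many points $Q\in L$ lie only on planes of the net that contain $L$. For those points, $f(Q+v)=f(Q)+f_L(v)$ when $v$ is small.

*Step 1.* Take such a point $Q$ near $(2,0,0)$. Around $Q$ the region is Black for $x_1>2$ and White for $x_1<2$. Let $v_\pm=(1,0,\pm\delta)$, with $\delta>0$ so small that no plane of the net through $L$, other than $x_3=0$, meets the segment from $P+v_-$ to $P+v_+$. For small $\varepsilon>0$,

$$f_L(v_\pm)=\tfrac12\big(f(Q+\varepsilon v_\pm)-f(Q-\varepsilon v_\pm)\big)\ge1.$$

These two values differ by $2|w|$. So one of the two vectors, call it $v$, has $f_L(v)\ge2|w|+1$.

*Step 2.* For small $\varepsilon$, both points $Q_\pm=P\pm(0,\varepsilon,0)$ are interior to the Black set. Moving from them slightly in the direction $-v$ gives $f(Q_\pm)-f_L(v)\ge1$. By (2.2),

$$f(P)\ge f_L(v)+1.$$

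*Step 3.* Take a small vector $e=(e_1,0,e_3)$, with $e_3\ne0$, such that $P\pm e$ lie on no plane of the net other than $x_2=3$. Lowering $x_2$ slightly from either point leads into the interior of the White set $C_2\setminus C_3$. Hence $f(P\pm e)-w^*\le-1$, and by (2.2),

$$w^*\ge f(P)+1.$$

The three steps give (2.4). ▮

For $n>3$, take the product of the nest with a cube and restrict the net to a generic three-dimensional slice. The same bound follows.

The polytopes in (2.3) touch one another, but this is not essential to the bound on the total weight.

**Corollary.** *For each $k$ there is a nest of $4k$ polytopes in $\mathbf R^3$, each with at most seven faces and each in the interior of its predecessor, for whose CoRD region every net with integer output weights has total weight at least $3(2^k-1)$.*

*Proof.* Dilate $C_i$ by the factor $1+(4k-i)\varepsilon$ about a common interior point. Suppose that for a sequence $\varepsilon\to0$ there are integer nets of smaller total weight. Discard their neurons of weight zero, take half-integer thresholds, and scale each hidden affine function to have a unit coefficient vector.

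Along a subsequence, the number of neurons, the output weights and the threshold are constant, and the affine functions converge. The limit net implements $S_k$ off finitely many planes. This contradicts Theorem 1. ▮

### 2.3 *Examples in the plane*

Delete the coordinate $x_1$ from (2.3). Then $L$ is the old marked line itself, and Step 1 is replaced by the choice of a vector $v$ with $f_L(v)=|w|$. Steps 2 and 3 give

$$w^*\ge|w|+2.$$

The lines marked in the $k$ rounds are distinct, because each misses the preceding nest, which meets all those marked in earlier rounds. So this planar CoRD region, with $O(k)$ sides, needs total weight at least $k(k+1)$ in every net.

If no neurons may be added, exponential weights occur even in the plane. Take the nested hexagons

$$|x_1|,\ |x_2|,\ |x_1+x_2|\le r_t,\qquad r_t=1,2,3,5,8,\dots,$$

and a net that uses only the lines of their sides, oriented outward. The coefficients in (2.1) have opposite signs on consecutive hexagons. At a generic point of a side with coefficient $w$ we have $|f|\le|w|-1$.

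The side $x_1+x_2=r_t$ passes through $(r_{t-1},r_{t-2})$. There it crosses one line of each of the two preceding hexagons, one outward and one inward. If their coefficients are $w'$ and $w''$, then $f$ changes by $2(|w'|+|w''|)$, so $|w|>|w'|+|w''|$. By symmetry the same holds for all six sides, and the weights grow at least as fast as the Fibonacci numbers.

## §3 Unit-weight Construction in the Plane

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $S\subset\mathbf R^2$ be implemented by a net whose $m\ge2$ hidden neurons have distinct lines. Then $S$ is implemented exactly by a net with at most $m^K$ hidden neurons, repetitions allowed, and with all output weights $\pm1$.*

Neurons that share a line can always be merged, and this changes the region at most on that line. The first example of §2.3 shows that $K\ge2$. Below, *polynomial* means at most $m^{O(1)}$, with an absolute exponent.

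The plan is as follows. Seen from any input point, the terms of (2.1) fall into three blocks. We replace the total of each block by a number of size close to 1 that records only its sign and its rank among all such totals. This can give the wrong sign when one block outweighs the other two together. In that case one of the three blocks can recognize the situation, using only approximate comparisons of absolute values, and correct it. Finally we show that any bounded function of such comparisons can be built from neurons of polynomial total weight.

### 3.1 *Blocks*

Identify the plane with $\{x_3=1\}\subset\mathbf R^3$ and write (2.1) as

$$g=\sum_{i=1}^s a_i\operatorname{sgn}\ell_i.\tag{3.1}$$

The $\ell_i$ are pairwise non-proportional linear forms. One of them is $x_3$, which carries the constant term. After adding at most two terms with coefficient 0, we may assume that they span all linear forms.

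Let $\Omega$ be the set where no $\ell_i$ vanishes. On $\Omega$ the function $g$ is odd and nowhere zero; put $\chi=\operatorname{sgn}g$. By a small change of the $a_i$, which does not affect $\chi$, we arrange that no non-trivial combination of them with coefficients $0,\pm1$ vanishes. For a set $X$ of indices, $g_X$ denotes the part of (3.1) with $i\in X$.

Put $u_{ij}(x)=\log_2|\ell_j(x)/\ell_i(x)|$. Fix $R>0$, and let $\Omega_R$ be the subset of $\Omega$ on which all $|u_{ij}|\le R$. No bound below depends on $R$.

Let $\Gamma$ consist of 0 and the numbers $\log_2|c_i/c_j|$, where $c_i,c_j$ are non-zero coefficients of a minimal linear dependence $\sum c_l\ell_l=0$. Such a dependence has at most four terms, so $|\Gamma|=O(m^4)$. Let $G_t$ be the sum of $t$ copies of the set $\Gamma+[-2,2]$, with $G_0=\{0\}$. For fixed $t$, this is a union of polynomially many intervals of length $4t$. Define

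$$\|z\|=\min\{t:z\in G_t\},\qquad d_x(i,j)=\|u_{ij}(x)\|.\tag{3.2}$$

The function $\|\cdot\|$ is even and subadditive, and $\|z\|\le1$ when $|z|\le2$. So $d_x$ is symmetric and satisfies the triangle inequality. Distances and diameters of sets of indices always refer to $d_x$.

A *$t$-gap* is the closure of a component of $[-R,R]\setminus G_t$. By subadditivity,

$$\|z\|\ge t-1\quad\text{whenever } z\in I+[-2,2]\text{ for a $t$-gap } I.\tag{3.3}$$

Given $x\in\Omega$, choose indices $p,q,r$, called the *centers*, that maximize

$$|\det(\ell_p,\ell_q,\ell_r)|\big/|\ell_p(x)\ell_q(x)\ell_r(x)|.$$

Expand each form as

$$\ell_l=c_p\ell_p+c_q\ell_q+c_r\ell_r.\tag{3.4}$$

By Cramer's rule, each term has absolute value at most $|\ell_l(x)|$ at $x$. The largest has absolute value at least $|\ell_l(x)|/3$. Assign $l$ to the center of a largest term; then $l$ is within distance 1 of that center. This partitions the indices into three non-empty *blocks*, each of diameter at most 2.

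The least index in a block is its *leader*. Among the blocks $A,B,C$, we call $A$ *dominant* if $|g_A(x)|>|g_B(x)|+|g_C(x)|$.

If the relation $d_x(i,j)\le2$ is an equivalence relation with exactly three classes, then those classes are the blocks. We say that $i$ is *outvoted* at $x$ if this is the case and a block not containing $i$ is dominant.

**Lemma 1.** *Let $\ell_p,\ell_q,\ell_r$ be any basis chosen from the forms, and let $x,x'\in\Omega$. Suppose the first term of (3.4) is largest in absolute value at $x$, and that*

$$\|(1-\tau)u_{pj}(x)+\tau u_{pj}(x')\|\ge2\qquad(j=q,r;\ 0\le\tau\le1).$$

*Then $\ell_l/\ell_p$ has the same sign at $x$ and $x'$, and $d_{x'}(l,p)\le1$.*

*Proof.* If $c_q\ne0$, then $\log_2|c_q/c_p|\in\Gamma$. The quantity $\log_2|c_q/c_p|+u_{pq}$ is at most 0 at $x$, and by hypothesis it avoids $[-2,2]$ throughout the interpolation. So it is below $-2$ at both ends. The same holds for $r$.

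Hence $\ell_l/(c_p\ell_p)\in(\frac12,\frac32)$ at both points. Since $\log_2|c_p|\in\Gamma$, both conclusions follow. ▮

### 3.2 *Tests*

Let $E$ consist of the endpoints of all 15-gaps and 39-gaps, together with the integers in $G_{101}$. Then $0\in E=-E$. Put

$$E'=\{\tfrac12(e_1+\dots+e_{10}):e_1,\dots,e_{10}\in E\}.$$

This set contains $E$ and has polynomial size. The *tests* of an index $i$ are the linear forms

$$2^{-e}\ell_j,\qquad 2^{1-e}\ell_j,\qquad 2(\pm2^{-e}\ell_j-\ell_i)\qquad(1\le j\le s,\ e\in E').\tag{3.5}$$

An *answer* $b$ for $i$ assigns a bit to each of its tests $\lambda$. It is *consistent* with $x$ if

* $|\lambda(x)|<2|\ell_i(x)|$ for every test with bit 1, and
* $|\lambda(x)|>|\ell_i(x)|$ for every test with bit 0.

Let $U_i(b)$ be the set of points of $\Omega_R$ with which $b$ is consistent.

**Lemma 2.** *Let $x,x'\in U_i(b)$.*

(a) *If $u_{ij}(x)$ lies in a closed interval $I$ with ends in $E'$, then $u_{ij}(x')\in I+[-1,1]$.*

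(b) *If $d_x(i,j)\le100$, then $\ell_j/\ell_i$ has the same sign at $x$ and $x'$, and $|u_{ij}(x)-u_{ij}(x')|\le2$. In particular $|d_x(i,j)-d_{x'}(i,j)|\le1$.*

*Proof.* If $u_{ij}(x)\le e$, the first test in (3.5) has bit 1, so $u_{ij}(x')<e+1$. If $u_{ij}(x)\ge e$, the second has bit 0, so $u_{ij}(x')>e-1$. This proves (a).

For (b), let $e=\lceil u_{ij}(x)\rceil$. Both $e$ and $e-1$ lie in $E$, so (a) gives the bound on the difference. For one choice of sign, $\pm2^{-e}\ell_j/\ell_i\in(\frac12,1]$ at $x$. The corresponding third test therefore has bit 1, and so $\pm2^{-e}\ell_j/\ell_i\in(0,2)$ at $x'$. ▮

The set $E'$ was chosen for the next lemma. A *lozenge* is a subset of the plane $z_1+z_2+z_3=0$ obtained by confining two of the three coordinates to closed intervals with ends in $E'$.

**Lemma 3.** *Let $\Pi$ be the polygon in this plane given by $\alpha_k\le z_k\le\beta_k$ for $k=1,2,3$, where all $\alpha_k,\beta_k\in E$. Then $\Pi$ is a union of lozenges.*

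*Proof.* For fixed $z_1$, the coordinate $z_2$ is bounded below by the conditions $z_2\ge\alpha_2$ and $z_3\le\beta_3$. Which of these is stronger changes only at $z_1=-\alpha_2-\beta_3$. The two upper bounds likewise exchange roles only at $z_1=-\alpha_3-\beta_2$.

Cut the range of $z_1$ on $\Pi$ at these two values. Each resulting interval $[\alpha,\beta]$ has ends that are sums of at most two elements of $E$. Over it, $\Pi$ is described by one lower and one upper bound. If both concern the same coordinate, this piece is a lozenge.

Otherwise, after replacing $z$ by $-z$ if necessary, the bounds are $z_2\ge\alpha_2$ and $z_3\ge\alpha_3$. Put $\gamma=-\beta-\alpha_3$, so that $\gamma\ge\alpha_2$. The piece is the union of the lozenge $z_1\in[\alpha,\beta]$, $z_2\in[\alpha_2,\gamma]$ and the triangle

$$z_1\ge\alpha,\qquad z_2\ge\gamma,\qquad z_3\ge\alpha_3.$$

At any point of the triangle the slacks in these three inequalities sum to $\beta-\alpha$, so two of them are at most $(\beta-\alpha)/2$. Confining those two slacks to $[0,(\beta-\alpha)/2]$ gives a lozenge that contains the point and lies in the triangle. ▮

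### 3.3 *The construction*

For an index $i$ and a point $x\in\Omega$, put

$$X_i(x)=\{j:d_x(i,j)\le3\},\qquad r_i(x)=\min_{j\notin X_i(x)}d_x(i,j),$$

where an empty minimum is $\infty$.

Consider the planes $\ell_j=0$ and $\ell_j=\pm2^e\ell_i$, where $i\ne j$ and $e$ is an endpoint of a component of $G_3$. They cut $\mathbf R^3$ into polynomially many faces. On each face in $\Omega$, all the sets $X_i$ and all the signs are constant. So $|g_{X_i(x)}(x)|$ takes only polynomially many values as $i$ and $x$ vary, say $0<t_1<\dots<t_M$. Define

$$\rho(\pm t_k)=\pm\Big(1+\frac{k}{10M}\Big),\qquad \iota(r)=\min\Big\{1,\max\Big\{0,\frac{r-20}{10}\Big\}\Big\}.\tag{3.6}$$

In each non-empty set $U=U_i(b)$ fix a point $x^*$. The *contribution* of $i$, for the answer $b$ and at a point $x\in U$, is given by three rules.

**Rule 1:** If $i$ is the least element of $X=X_i(x^*)$, then $i$ casts the *vote* $\iota(r_i(x^*))\,\rho(g_X(x))$ for the set $X$. Otherwise its vote is 0.

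**Rule 2:** If $i$ is outvoted at every point of $U$, then $i$ is *silent*, and its vote is replaced by 0.

**Rule 3:** If $\chi\cdot\operatorname{sgn}\ell_i$ is constant on $U$, then $i$ is *certain*, and it contributes $4\chi(x)$ in addition to its vote.

By Lemma 2(b), $g_X\operatorname{sgn}\ell_i$ is constant on $U$. Thus Rule 1 makes sense, and the contribution has the form $\operatorname{sgn}\ell_i(x)\,\Phi_i(b)$ with $|\Phi_i(b)|\le6$. Put $\Phi_i(b)=0$ if $U_i(b)$ is empty.

### 3.4 *Correctness of the construction*

Throughout this subsection, fix $x\in\Omega_R$ and, for each $i$, an answer $b_i$ consistent with $x$. Let $A,B,C$ be the blocks at $x$, in any order.

**Lemma 4.** *Suppose $B$ and $C$ are at distance at most 30, and put $D=B\cup C$. If no index is certain, then $A$ is at distance at least 40 from $D$, and $|g_A(x)|>|g_D(x)|$.*

*Proof.* The set $D$ has diameter at most 34. If $A$ were at distance at most 39 from $D$, all distances would be at most 75. Every index would then be certain, by Lemma 2(b). So the distance is at least 40.

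Let $p,q,r$ be the centers of $A,B,C$, and let $x'\in U_q(b_q)$. By Lemma 2(b), $g_D\operatorname{sgn}\ell_q$ has the same value at $x$ and $x'$.

Interpolate the numbers $u_{ij}$ linearly between their values at $x$ and at $x'$. Since $d_x(q,r)\le32$, Lemma 2(b) gives $\|u_{qr}\|\le33$ throughout. The number $u_{qp}(x)$ lies in a 39-gap, so Lemma 2(a) and (3.3) give $\|u_{qp}\|\ge38$ throughout. Hence $\|u_{pr}\|\ge5$ throughout. Lemma 1 now applies to every $l\in A$ and shows that $|g_A(x')|=|g_A(x)|$.

If $|g_D(x)|>|g_A(x)|$, it follows that $q$ is certain. Equality is excluded by the choice of the $a_i$. ▮

**Lemma 5.** *Suppose the blocks are at mutual distances at least 16, and $A$ is dominant. Then the leader of $A$ is certain, or the leader of $B$ or of $C$ is silent.*

*Proof.* This time let $p,q,r$ be the leaders of $A,B,C$. In a minimal dependence, the two terms that are largest in absolute value at $x$ are within a factor 3 of each other. Their indices are therefore at distance at most 1.

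It follows that $\ell_p,\ell_q,\ell_r$ are independent. It also follows that, when any $\ell_l$ is expanded in this basis, the largest term at $x$ is that of the leader of the block of $l$. Indeed, for a non-leader $l$, no other pair among $l,p,q,r$ is at distance at most 1.

The numbers $u_{pq}(x),u_{qr}(x),u_{rp}(x)$ sum to zero, and each lies in a 15-gap. These three gaps define a polygon $\Pi$. By Lemma 3, the triple lies in a lozenge contained in $\Pi$. The two coordinates confined by that lozenge have an index $i\in\{p,q,r\}$ in common.

Let $x'\in U_i(b_i)$. By Lemma 2(a), at $x'$ those two coordinates are within 1 of the intervals of the lozenge. So all three coordinates are within 2 of their gaps, and they remain so during the interpolation from $x$ to $x'$. By (3.3), all three satisfy $\|\cdot\|\ge14$ throughout.

Lemma 1 now applies to every index. It shows that $A,B,C$ are the classes of the relation $d_{x'}\le2$. It also shows that

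$$g_A\operatorname{sgn}\ell_p,\qquad g_B\operatorname{sgn}\ell_q,\qquad g_C\operatorname{sgn}\ell_r$$

have the same values at $x'$ as at $x$. In particular $A$ is dominant at $x'$. Thus $i$ is certain if $i=p$, and silent otherwise. ▮

**Lemma 6.** $\displaystyle\chi(x)\sum_i\operatorname{sgn}\ell_i(x)\,\Phi_i(b_i)\ge\frac1{10M}.$

*Proof.* Call a non-empty set of indices *isolated* if it has diameter at most 8 and is at distance at least 16 from its complement. An isolated set is a union of blocks, and two isolated sets are equal or disjoint.

Suppose $i$ casts a non-zero vote for $X$. Then $r_i(x^*)\ge21$. By Lemma 2(b), at $x$ the members of $X$ are within distance 4 of $i$, and all other indices are at distance at least 20 from $i$. So $X$ is isolated. Only its least element can vote for it. Hence there are at most three non-zero votes, each of absolute value at most $1.1$.

If some index is certain, the left side of the lemma is at least $4-3.3$, and we are done. Assume from now on that no index is certain.

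If a block is at distance $\delta\ge16$ from its complement, then by Lemma 2(b) its leader $i$ has $X_i(x^*)$ equal to that block. Moreover

$$\iota(r_i(x^*))=1\ \text{ if }\delta\ge31,\qquad \delta-1\le r_i(x^*)\le\delta+3\ \text{ if }\delta\le30.\tag{3.7}$$

*Case 1: the blocks are at mutual distances at least 31.* The only isolated sets are the blocks, and all three factors $\iota$ equal 1.

If no block is dominant, nobody is silent, and $\chi(x)$ is the majority of the signs of $g_A,g_B,g_C$. The left side is then at least $2-1.1$.

If $A$ is dominant, then $\chi(x)=\operatorname{sgn}g_A$, and the leader of $A$ votes $\rho(g_A)$. By Lemma 5 there is at most one other non-zero vote. It is cast for a block whose total is smaller in absolute value than $g_A$. By (3.6), its absolute value is at most $|\rho(g_A)|-1/(10M)$.

*Case 2: two blocks, say $B$ and $C$, are at distance $\delta\le30$.* By Lemma 4, $A$ is at distance at least 40 from both, and $|g_A|>|g_B+g_C|$. So $\chi(x)=\operatorname{sgn}g_A$, and neither $B$ nor $C$ is dominant. The leader of $A$ therefore votes $\rho(g_A)$. There are three possibilities for the other votes.

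* If $\delta<16$, the only other set that can receive a vote is $B\cup C$. Its total is smaller in absolute value than $g_A$, and we conclude as before.
* If $\delta\ge16$ and $A$ is dominant, Lemma 5 leaves at most one other non-zero vote, and again we conclude as before.
* If $\delta\ge16$ and $A$ is not dominant, then nobody is silent, and $g_B$ and $g_C$ have opposite signs. By (3.7) their factors $\iota$ differ by at most $0.4$. So the sum of their votes has absolute value at most $0.5$, while $|\rho(g_A)|\ge1$. ▮

### 3.5 *From tests to neurons*

Say that a function $h$ has *mass* at most $\mu$ if, throughout its domain,

$$h(x)=\int\operatorname{sgn}\lambda(x)\,d\nu(\lambda)$$

for a signed measure $\nu$ of total variation at most $\mu$. On a plane the $\lambda$ are non-zero affine functions; on $\Omega$ they are non-zero linear forms.

If $\kappa$ is a smooth function of one variable that tends to 0 at $\pm\infty$ and has integrable derivative, then

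$$\kappa(t)=\tfrac12\int\operatorname{sgn}(t-\tau)\,\kappa'(\tau)\,d\tau.\tag{3.8}$$

**Lemma 7.** *A smooth function $\psi$ supported in $[-2,2]^2$, whose partial derivatives of orders 0 to 3 are bounded by $\Lambda$, has mass $O(\Lambda)$ on the whole plane.*

*Proof.* Integration by parts gives $|\hat\psi(\xi)|+|\nabla\hat\psi(\xi)|=O(\Lambda(1+|\xi|)^{-3})$. With $\omega_\theta=(\cos\theta,\sin\theta)$, Fourier inversion in polar coordinates reads

$$\psi(x)=\int_0^\pi\kappa_\theta(\omega_\theta\cdot x)\,d\theta,\qquad \kappa_\theta(t)=\int_{\mathbf R}|r|\,\hat\psi(r\omega_\theta)\,e^{2\pi \mathrm i rt}\,dr.$$

Each $\kappa_\theta$ is real and tends to 0 at $\pm\infty$. The Fourier transform of $\kappa_\theta'$ is $2\pi\mathrm i\,r|r|\hat\psi(r\omega_\theta)$. This function and its derivative have $L^2$ norm $O(\Lambda)$. By Plancherel's theorem, so does $(1+|t|)\kappa_\theta'(t)$. The Cauchy–Schwarz inequality then gives $\int|\kappa_\theta'|=O(\Lambda)$. Now apply (3.8). ▮

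Fix a smooth function $\varphi:\mathbf R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

**Lemma 8.** *Let $\Phi:[0,1]^J\to[-1,1]$ be affine in each variable, and let $\lambda_1,\dots,\lambda_J$ be any affine functions on $\mathbf R^2$. Then $\Phi(\varphi(\lambda_1),\dots,\varphi(\lambda_J))$ has mass $O(J^5)$, with an absolute implied constant.*

*Proof.* Write $z_j=\varphi(\lambda_j)$. Constant $\lambda_j$ may be substituted into $\Phi$ and forgotten. Number the others by increasing length of gradient. Setting the variables to zero one at a time, from the last, gives

$$\Phi(z)=\Phi(0)+\sum_j z_j\Psi_j(z_1,\dots,z_{j-1}),\qquad|\Psi_j|\le2.$$

Fix $j$. Use the coordinate $\sigma=\lambda_j$ and a coordinate $\tau$ in the perpendicular direction. For $k<j$ we have

$$\lambda_k=\alpha_k\sigma+\beta_k\tau+\gamma_k,\qquad|\alpha_k|\le1.$$

Order the indices $k<j$ with $\beta_k\ne0$ by increasing $|\beta_k|$, and expand $\Psi_j$ in those variables in the same way:

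$$\Psi_j=\Psi_{j0}+\sum_k z_k\Psi_{jk}.$$

Here $\Psi_{j0}$ involves only variables $z_l$ with $\beta_l=0$, and $\Psi_{jk}$ involves only variables with $|\beta_l|\le|\beta_k|$. All these functions are affine in each variable and bounded by 4. Their partial derivatives in the $z_l$, up to order 3, are therefore bounded by 32.

The term $z_j\Psi_{j0}$ is a function of $\sigma$ alone. It is supported in $[-2,2]$ and has derivative $O(J)$. By (3.8) its mass is $O(J)$.

For the term $z_jz_k\Psi_{jk}$, use $\lambda_j$ and $\lambda_k$ as coordinates. Affine changes of coordinates do not affect mass, and the term is now supported in $[-2,2]^2$. Every other $\lambda_l$ that it involves has the form

$$\lambda_l=\Big(\alpha_l-\alpha_k\frac{\beta_l}{\beta_k}\Big)\lambda_j+\frac{\beta_l}{\beta_k}\lambda_k+\text{constant},$$

with both coefficients at most 2 in absolute value. By the chain rule, Lemma 7 applies with $\Lambda=O(J^3)$. There are $O(J^2)$ terms in all. ▮

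### 3.6 *Proof of Theorem 2*

Extend each $\Phi_i$ from bit vectors to the solid cube, affinely in each variable. Put

$$F(x)=\sum_i\operatorname{sgn}\ell_i(x)\;\Phi_i\Big(\big(\varphi(\lambda(x)/\ell_i(x))\big)_{\lambda\text{ a test of }i}\Big).$$

This is the expectation of the sum in Lemma 6 when the bits are chosen independently, each being 1 with probability $\varphi(\lambda(x)/\ell_i(x))$. Every answer of positive probability is consistent with $x$. Hence $\chi F\ge1/(10M)$ on $\Omega_R$.

Apply Lemma 8 to the $i$th term on the plane $\ell_i=1$. Each affine function on that plane is the restriction of a linear form $\lambda$, and

$$\operatorname{sgn}\ell_i(x)\cdot\operatorname{sgn}\lambda(x/\ell_i(x))=\operatorname{sgn}\lambda(x).$$

So $F$ has polynomial mass on $\Omega$. Replacing $\lambda$ by $-\lambda$ where necessary and normalizing, we obtain a probability measure $\nu$ on unit linear forms such that

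$$\chi(x)\int\operatorname{sgn}\lambda(x)\,d\nu(\lambda)\ge\gamma\qquad(x\in\Omega_R),$$

where $1/\gamma$ is polynomial.

*Sampling.* We use the following case of the theorem of Vapnik and Chervonenkis [10]. For a probability measure on $\mathbf R^3$ and $0<\varepsilon<\frac12$, there is a list of $O(\varepsilon^{-2}\log(1/\varepsilon))$ points of its support whose empirical measure is within $\varepsilon$ of it on every open half-space. Taking $\varepsilon=\gamma/3$ gives unit forms $\lambda_1,\dots,\lambda_N$, with $N$ polynomial, such that the integer-valued function

$$h=\sum_{k=1}^N\operatorname{sgn}\lambda_k$$

satisfies $\chi h\ge1$ on $\Omega_R$.

The bound on $N$ does not depend on $R$. Let $R\to\infty$ along a sequence on which $N$ is constant and the $\lambda_k$ converge. The limiting sum, again called $h$, satisfies $\chi h\ge1$ off finitely many planes. Restrict it to the input plane $x_3=1$. From here on let $\chi$ be $+1$ on $S$ and $-1$ off $S$.

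*Points on the lines.* If a term of $h$ has the line of an original neuron $y_j$, replace it by whichever of $\pm(2y_j-1)$ agrees with it off that line. Keep $\operatorname{sgn}0=0$ in the other terms. Each of those is constant or is the difference of two neuron outputs.

Let $x$ lie on exactly one original line, with direction $e$ and with normal $e'$ pointing to the side where its neuron outputs 1. For small $\varepsilon$, the two points $x\pm\varepsilon e+\varepsilon^2e'$ avoid all the exceptional lines and have the color of $x$. Also $h(x)$ is the mean of the values of $h$ at these two points. So $\chi(x)h(x)\ge1$. If $x$ lies on no original line, the same argument works with the points $x\pm\varepsilon e$ for a generic $e$.

*Crossing points.* There remain at most $m^2$ points where original lines cross. Through each such point $P$ draw $3N+1$ new lines. Choose them one at a time so that no new line contains a second crossing point, and no point other than a crossing point lies on three new lines.

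To $3h$ add, for each new line, its indicator function multiplied by $\chi(P)$. The product of the resulting function with $\chi$ is at least $(3N+1)-3N$ at each crossing point, and at least $3-2$ everywhere else.

The indicator of a line is the sum of two neuron outputs minus 1. After repeating neurons in place of integer coefficients, we have a net for $S$ with $O(m^2N)$ hidden neurons and output weights $\pm1$. ▮

## §4 Conclusions

When the hidden layer is free, the total weight needed for CoRD regions is bounded by a polynomial in the number of faces exactly in dimensions at most two. From dimension three on, the exponential growth in the construction of [4] is unavoidable in the worst case, however many neurons are used.

In the plane the polynomial bound holds for every region implemented by a net with distinct hidden lines. The new net separates its hidden output vectors by a hyperplane at inverse-polynomial distance from all of them, and the hexagons of §2.3 show that this requires changing the hidden layer. We have not determined the best exponent $K$ in the plane, nor the best base of the exponential in three dimensions.
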